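# A nearly sharp comparison of tail probabilities for widely orthant dependent and independent sums, with application to hazard estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $S_n$ be a sum of $n$ widely upper orthant dependent random variables with dominating coefficient $g_U(n)$ and arbitrary marginals. Let $p$ be the probability that the independent sum with the same marginals reaches a level $t$. We prove that, for every $\varepsilon>0$,
$$\mathbb P(S_n\ge t)\le C_\varepsilon\, g_U(n)\, n^{\varepsilon}\, p\sqrt{\min\{n,\log(e/p)\}} .$$
For every $n$ and $p$, the square root is attained, up to an absolute constant, by negatively orthant dependent variables. For such variables the worst ratio of the two tails, over all marginals and levels, is therefore $n^{1/2+o(1)}$. For marginals with increasing hazard rate and $n\ge3$ we find the best constant exactly. The inequality applies to hazard estimators that are ratios of monotone sums.

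**Keywords:** Orthant dependence, tail comparison, exponential tilting, local limit theorem, hazard estimation.

**Mathematics Subject Classification:** 60E15, 60G50, 60F10, 62N02.

## 1 Introduction

Inference about a hazard rate often comes down to the tail of a sum. For positive lifetimes $X_1,\dots,X_n$ with hazard rate $H$, consider
$$\widehat H_n=\frac{\sum_i\varphi(X_i)}{\sum_i\psi(X_i)},\qquad \varphi\ge0\text{ nonincreasing},\quad \psi>0\text{ nondecreasing}.\tag{1.1}$$
Taking $\varphi(x)=h^{-1}K(x/h)$ and $\psi=1$, with $K$ a nonincreasing density on $[0,\infty)$, gives the kernel estimator of $H(0)$. Taking $\varphi(x)=\mathbb I(x\le c)$ and $\psi(x)=\min(x,c)$ gives the occurrence/exposure rate.

Following Wang, Wang and Gao (2013), real variables $X_1,\dots,X_n$ are *widely upper orthant dependent* (WUOD) if
$$\mathbb P(X_1>y_1,\dots,X_n>y_n)\le g_U(n)\prod_i\mathbb P(X_i>y_i)\quad\text{for all }y.\tag{1.2}$$
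They are *widely lower orthant dependent* (WLOD) if the same holds for the events $\{X_i\le y_i\}$ with a coefficient $g_L(n)$, and WOD if both hold. The case $g_U(n)=g_L(n)=1$ is negative orthant dependence (NOD). We write $S_n=\sum_iX_i$. A star denotes the same quantity formed from independent variables with the same marginals.

Tail inequalities in this setting usually start from $\mathbb Ee^{\lambda S_n}\le g_U(n)\mathbb Ee^{\lambda S_n^*}$, after truncation if necessary. Shen (2013) and Li, Zhou and Liu (2018) obtain Bernstein inequalities in this way. Zeblah and Benaissa use moments of order $1+\alpha$ and apply the resulting bound to the complete convergence of hazard estimators. Asymptotic tail estimates are known for certain heavy-tailed classes (Cui and Wang, 2021; Gao et al., 2026). Under the stronger assumption of negative association, Shao (2000) compares $S_n$ with $S_n^*$ in convex order.

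The proof of Corollary 2.2 of Zeblah and Benaissa treats the sum of a block of WOD variables as one more orthant dependent variable. However, (1.2) concerns orthants, whereas a sum defines a half-space. This suggests our question: *by what factor can $\mathbb P(S_n\ge t)$ exceed $\mathbb P(S_n^*\ge t)$, at the same level and with no assumption on the marginals?*

Put
$$\beta_n(p)=p\sqrt{\min\{n,\log(e/p)\}},\qquad \beta_n(0)=0.$$
We show that the NOD worst case lies between $c\beta_n(p)$ and $C_\varepsilon n^\varepsilon\beta_n(p)$. The upper bound holds for WUOD variables with the extra factor $g_U(n)$, and it holds jointly for sums over disjoint blocks.

The closest earlier argument known to us combines a comparison of truncated powers under the orthant order (see Boutsikas and Vaggelatou, 2002) with Theorem 1.2 of Pinelis (2014). It needs a log-concave tail for $S_n^*$. We recall it in Theorem 3.3 and prove that its constant is exact.

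Without log-concavity, lattice effects can spoil an exponential bound by a power of $n$. Our key lemma shows that, when this happens, a few perturbed exponential bounds do better. The lemma is then iterated, as in a density increment argument. Its distinction between lattice and nonlattice sums comes from local limit theory (Dolgopyat, 2016), and Lemma 2.6 is in the spirit of the Shapley–Folkman lemma.

Section 2 contains the lemmas. Section 3 contains the main results, their proofs and the application.

## 2 Some lemmas

A *product space* is a product $\Omega=\prod_{i\le n}\Omega_i$ of finite totally ordered sets, with a product probability $P$ that charges every point. We use the following terms.

- A function $\ell(x)=\sum_i\ell_i(x_i)$ is *additive*. It is *increasing* if every $\ell_i$ is nondecreasing, and $\operatorname{osc}\ell=\max_i(\max\ell_i-\min\ell_i)$.
- A *tilt* is an increasing additive $\ell$ with $E_Pe^\ell=1$.
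- A *half-space* is a set $U=\{S\ge t\}$ with $S$ increasing and additive.
- A measure $\mu$ is *dominated* if $\mu(x\ge y)\le P(x\ge y)$ for all $y$.

If $\ell$ is a tilt, then $e^\ell$ is a nonnegative combination of indicators of upper orthants. Hence every dominated $\mu$ satisfies
$$\mu(\ell\ge s)\le e^{-s}.\tag{2.1}$$

**Lemma 2.1.** *Fix $\varepsilon>0$. Consider a sequence of finite families of independent pairs $(T_i,R_i)$, with sums $T,R$. Assume that $|T_i|\le2$, $\max_i\|R_i\|_\infty\to0$, $\sum_iER_i^2$ is bounded, $\sigma^2=\operatorname{Var}T\to\infty$ and $\tau-ET=o(\sigma)$. Put $\Psi_T(\omega)=\sum_i\operatorname{Var}e^{\mathrm i\omega T_i}$.*

*(i) There is $a=a(\varepsilon)\ge1$ such that $\min_{[1,a]}\Psi_T\to\infty$ implies $\liminf\sigma P(|T-\tau|\le\varepsilon)>0$.*

*(ii) Suppose that $\tau$ and all $T_i$ lie in $(2\pi/\omega_0)\mathbb Z$, where $\omega_0\ge2$ is bounded, and that $\min_{[1,\omega_0/2]}\Psi_T\to\infty$. Then $\liminf\sigma P(T=\tau,\ |R-ER|\le\varepsilon)>0$.*

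*Proof.* With tildes denoting symmetrization, let
$$\Psi(\omega,\xi)=2\sum_iE\sin^2\frac{\omega\tilde T_i+\xi\tilde R_i}2 .$$
The characteristic function of $(T,R)$ is bounded in modulus by $e^{-\Psi/2}$. The function $\sqrt\Psi$ is even and subadditive. Also $\Psi(\omega,0)=\Psi_T(\omega)$, $\Psi(0,\xi)\le C\xi^2$, and $\Psi(\omega,0)\ge c\sigma^2\omega^2$ for $|\omega|\le1$.

In (ii) take $f=\mathbb I_{\{0\}}$. In (i) take $f(v)=(1-v^2/\varepsilon^2)(\sin\alpha v/\alpha v)^4$, with $\alpha\ge1$ so large that $\int f>0$, and set $a=4\alpha$. Then $f\le\mathbb I_{[-\varepsilon,\varepsilon]}$.

Fix $\xi$. Fourier inversion expresses $E[f(T-\tau)e^{\mathrm i\xi(R-ER)}]$ as an integral over $|\omega|\le a$ or $|\omega|\le\omega_0/2$. Take an interval of length at most one in the part $|\omega|\ge1$, and let $\omega_1$ minimize $\Psi(\cdot,\xi)$ on it. Subadditivity gives
$$\Psi(\omega,\xi)\ge\max\{\Psi(\omega_1,\xi),\ c\sigma^2(\omega-\omega_1)^2\},\qquad \Psi(\omega_1,\xi)\to\infty .$$
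So this part contributes $o(1/\sigma)$.

On $|\omega|\le1$, rescale by $\sigma$ and use dominated convergence and the central limit theorem for $(T/\sigma,R)$. Every subsequence then has a further subsequence along which
$$\sigma E[f(T-\tau)e^{\mathrm i\xi(R-ER)}]\to c'e^{-v\xi^2/2}\quad\text{for all }\xi,$$
with $c'>0$ and $0\le v<\infty$. Taking $\xi=0$ proves (i). In (ii), the conditional law of $R-ER$ given $T=\tau$ converges to $N(0,v)$, which proves the claim. $\square$

The next lemma is the key step.

**Lemma 2.2.** *For each $\varepsilon\in(0,1/2)$ there is $B_0$ such that the following holds for all $B\ge B_0$, in every product space. Let $S$ be increasing and additive, and let $\ell$ be a tilt with $\operatorname{osc}\ell\le B$. There exist $u\in[1,\varepsilon B]$ and at most $e^{\varepsilon u}$ tilts $\ell'$, each with $\operatorname{osc}\ell'\le\operatorname{osc}\ell+32u$, such that every $x\in\Omega$ satisfies either $\ell'(x)\ge\ell(x)+u$ for one of them, or*
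$$P(S\ge S(x))\ge\frac{e^{-\ell(x)-9\varepsilon B}}{\sqrt{\min\{n,1+\ell(x)_+\}}}.\tag{2.2}$$

*Proof.* Suppose the statement fails along a sequence of instances with $B\to\infty$. We prove it far out along a subsequence. Constants $C$ may depend on this sequence and on $\varepsilon$.

Normalize so that $E_Pe^{\ell_i}=1$ for each $i$. Let $Q=e^\ell P$ and $Z_i=\ell_i/B-m_i$, with $m_i$ chosen below. Put $Z=\sum_iZ_i$, $\sigma^2=\operatorname{Var}_QZ$ and $\Psi(\omega)=\sum_i\operatorname{Var}_Qe^{\mathrm i\omega Z_i}$.

*Step 1: the lattice.* Along a subsequence one of the following holds, with $a$ as in Lemma 2.1.

- (a) $\sigma$ is bounded. Put $\mathbb G=\{0\}$.
- (b) $\sigma\to\infty$ and $\min_{[1,a]}\Psi\to\infty$. Put $\mathbb G=\mathbb R$.
- (c) $\sigma\to\infty$, and there are bounded $\omega_0\ge2$ with $\Psi(\omega_0)$ bounded and $\min_{[1,\omega_0/2]}\Psi\to\infty$. Put $\mathbb G=(2\pi/\omega_0)\mathbb Z$.

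Indeed, suppose that $\sigma\to\infty$ and (b) fails. Let $a_*$ be the infimum of those $a'$ for which $\liminf\min_{[1,a']}\Psi<\infty$. Along a subsequence choose $\omega_0\in[1,3a_*/2]$ with $\Psi(\omega_0)$ bounded. Since $\Psi(\omega)\ge c\sigma^2\omega^2$ on $[0,\pi]$, we have $\omega_0>\pi$ eventually, and (c) follows.

By averaging over an independent copy of $\ell_i/B$, we can choose $m_i$ among its values so that
$$|Z_i|\le1,\qquad\sum_iE_Q\operatorname{dist}(Z_i,\mathbb G)^2\le C.$$

Let $J\to\infty$ so slowly that every function of $J$ used below is negligible compared with $B$. In (b) and (c), we also require it to be negligible compared with $\sigma$ and the relevant minimum of $\Psi$. Set $u=J/8$.

*Step 2: tests.* Take $\delta\in[J^{-3},2J^{-3}]$. A value in $\Omega_i$ is *regular* if $\operatorname{dist}(Z_i,\mathbb G)\le\delta$ there. The probabilities $q_i=Q_i(\text{irregular})$ have sum at most $CJ^6$. Call $i$ *heavy* if $q_i>e^{-2J}$, and *light* otherwise. There are at most $e^{3J}$ heavy indices.

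On regular values of light coordinates write $Z_i=T_i+R_i$, with $T_i$ the nearest point of $\mathbb G$. Set $T_i=R_i=0$ on all other values. Let $V_i=(T_i,R_i)$ and $V=(T,R)=\sum_iV_i$. In (a) we have $T=0$, and in (b) we have $R=0$. Such a vanishing component is ignored below.

We place *breakpoints* on the $Z_i$-axis. For heavy $i$ they form a grid of mesh $e^{-4J}$. For light $i$ they are the points at distance exactly $\delta$ from $\mathbb G$, together with those points of a common grid of mesh $J^{-8}$ that lie farther from $\mathbb G$. Breakpoints divide $\Omega_i$ into intervals, called *pieces*.

Choose $\delta$ and the offsets of the two grids at random. Consider the values whose $Z_i$ lies within $4J/B$ of a breakpoint. Their expected $Q_i$-mass, summed over $i$, is at most $Ce^{8J}/B$. Fix a choice for which this mass is $o(e^{-4J})$ and no value lies on a breakpoint.

A *test* is an additive $W$ with $|W_i|\le2J$ such that $\ell_i+W_i$ is nondecreasing on each piece. Say that $x$ *passes* $W$ if
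$$W(x)\le\log E_Qe^W+u+1.$$

Let $\bar\ell_i$ be the running maximum of $\ell_i+W_i$. It is at most $\ell_i+2J$, and it equals $\ell_i+W_i$ except within $4J/B$ of a breakpoint. Hence $E_Pe^{\bar\ell}\le2E_Qe^W$. Normalizing $\bar\ell$ gives a tilt $\ell'$ with $\operatorname{osc}\ell'\le\operatorname{osc}\ell+32u$, and $\ell'(x)\ge\ell(x)+u$ whenever $x$ fails $W$. It therefore suffices to give polynomially many (in $J$) tests such that (2.2) holds for every $x$ passing them all.

The first tests are $\pm T/\sigma$, $\pm R$, $-Z/(1+\sigma)$, and the number of light coordinates with irregular values. Let $A$ be the set of these coordinates for $x$. All but the last test have bounded summands and bounded variance. A passing $x$ therefore satisfies
$$|A|\le J^7,\qquad E_QZ\le Z(x)+J(1+\sigma),\tag{2.3}$$
and $|T(x)-E_QT|\le J\sigma$, $|R(x)-E_QR|\le J$. Thus $V(x)$ lies in one of $O(J^3)$ boxes with sides $\sigma/J$ and $\varepsilon$. We construct three more tests for each box.

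*Step 3: an auxiliary measure.* Enlarge the box on each side, by $\sigma/J$ in $T$ and by $3\varepsilon$ in $R$, and call the result $\mathcal B$. For light $i$, let $Q_i^0$ be $Q_i$ conditioned on regular values. Consider densities $h_i\le e^{2J}$ with respect to $Q_i^0$, and write $E_h$ for expectation under $\bigotimes h_iQ_i^0$. For $\kappa,\lambda\ge0$ minimize
$$\sum_{i\text{ light}}E_h(\log h_i-\lambda S_i)+\kappa d^2,\qquad d=\operatorname{dist}(E_hV,\mathcal B).$$
By strict convexity and compactness, the minimizer is unique and continuous in $(\kappa,\lambda)$. The Kuhn–Tucker conditions give
$$\log h_i=\min(G_i,2J),\qquad G_i=\lambda S_i+\theta\cdot V_i-b_i,\qquad\theta=2\kappa(z-E_hV),$$
where the $b_i$ are constants and $z$ is the point of $\mathcal B$ nearest to $E_hV$. Extend $G_i$ by zero to all other values and put $G=\sum_iG_i$.

Let $\theta_*$ be the $T$-component of $\theta$ in case (b), and its $R$-component otherwise. Put
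$$\eta_i=1-E_{Q_i^0}\sqrt{h_i}=\tfrac12E_{Q_i^0}(\sqrt{h_i}-1)^2,\qquad\eta=\sum_i\eta_i.$$
Jensen's inequality gives $E_hG_i\ge E_h\log h_i\ge2\eta_i$.

Choose $\lambda_0$ so that distinct values of $\lambda_0S$ differ by more than $2J$. Put $\rho=\max S-\min S$ and $\kappa_0=(J+\lambda_0\rho)/\varepsilon^2$. Move $(\kappa,\lambda)$ along segments from $(0,0)$ to $(\kappa_0,0)$, and then to $(\kappa_0,\lambda_0)$. Stop as soon as $\eta=J$ or $|\theta_*|=B$, or else at the end of the path. Fix the resulting objects.

Since $h_i\le2+2(\sqrt{h_i}-1)^2$, we have $\sum_iE_hR_i^2\le C+C\delta^2J\le C$.

*Step 4: three more tests.* On regular values of light coordinates take
$$W_i=\max(\log h_i,-2J)\qquad\text{or}\qquad W_i=(\log h_i-J)_+,$$
and take $W_i=0$ elsewhere. These are tests. Indeed, $\ell_i+G_i$ is nondecreasing on each piece because $|\theta_*|\le B$, and $W_i$ is a nondecreasing $1$-Lipschitz function of $G_i$.

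In both cases $E_Qe^{W_i}\le1+Ce^{-J}\eta_i$. If $x$ passes the second test, then $G_i(x_i)<2J$ for all $i$. The first test then gives
$$G(x)\le J/4.\tag{2.4}$$

Call a light index *usable* if $\eta_i\le J^{-8}$ and $|E_hR_i|\le J^{-8}$. At most $CJ^{16}$ light indices are unusable.

For an irregular value $v$ of a usable coordinate $i$, let $\mathcal D(i,v)$ be the set of pairs $(j,v')$ such that:

- $j$ is usable and $v'$ is irregular;
- $Z_j(v')$ and $Z_i(v)$ lie in the same interval of the grid of mesh $J^{-8}$;
- $\lambda S_j(v')-b_j\ge\lambda S_i(v)-b_i$.

Give $(j,v')$ the mass $Q_j(v')$. Declare the following values *rare*:

- a value $v$ of a heavy coordinate, if the values $v'\ge v$ in its piece have mass at most $e^{-9J}$;
- every irregular value of an unusable light coordinate;
- an irregular value $v$ of a usable coordinate $i$, if $\mathcal D(i,v)$ has mass at most $e^{-3J/2}$.

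The rare values form an upper set in each piece. Their total mass is at most
$$Ce^{-2J}+CJ^{16}e^{-2J}+CJ^8e^{-3J/2}\le e^{-J}.$$
So $W_i=J\,\mathbb I(\text{rare})$ is a test with $\log E_Qe^W\le1$, and a passing $x$ has no rare value.

*Step 5: where the path stopped.* Fix $x$ passing all tests, and use the objects attached to its box. Let $I$ be the set of light indices outside $A$, and put $y=V(x)+\sum_{i\in A}E_hV_i$. Then
$$G(x)=\sum_{i\in I}E_hG_i+\lambda\sum_{i\in I}\big(S_i(x_i)-E_hS_i\big)+\theta\cdot(y-E_hV).$$
All indices in $A$ are usable and $|A|\le J^7$. Hence $y\in\mathcal B$, with a margin of at least $2\varepsilon$ in the component belonging to $\theta_*$. By (2.4),
$$J/4\ge2\eta-2/J-\lambda\rho+2\varepsilon|\theta_*|+2\kappa d^2 .$$
This excludes a stop with $\lambda=0$. So $\lambda>0$ and $\kappa=\kappa_0$, and therefore $d\le\varepsilon$. It follows that
$$E_hT-T(x)=o(\sigma),\qquad|E_hR-R(x)|\le5\varepsilon.$$
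In (a) and (c), if $\theta_*\ne0$, then $E_hR$ lies outside the corresponding side of $\mathcal B$. Thus
$$\theta_*\big(E_hR-R(x)\big)\le-3\varepsilon|\theta_*|.\tag{2.5}$$

*Step 6: an event on which $S\ge S(x)$.* We impose conditions on $X\sim Q$.

- For heavy $i$, require $X_i\ge x_i$ in the same piece.
- Require the irregular values of the light coordinates to be matched one to one with those of $x$, the partner of $(i,x_i)$ lying in $\mathcal D(i,x_i)$.

When the partners are chosen successively in distinct coordinates, the mass available each time is at least $e^{-3J/2}-J^7e^{-2J}\ge e^{-2J}$. Each outcome arises at most $|A|!$ times, and $\prod_{i\text{ light}}(1-q_i)\ge e^{-CJ^6}$. So these requirements have probability bounded below by a positive function of $J$, and hence by $e^{-o(B)}$.

Condition on the heavy coordinates and on the partners. The remaining coordinates, indexed by a set $I'$, have law $Q^0=\bigotimes_{I'}Q_i^0$. Put $Q'=\bigotimes_{I'}h_iQ_i^0$ and $\Lambda=\sum_{I'}\log h_i$. Define an event $\mathcal E_0$ in the three cases by

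- (a) $|R-E_{Q'}R|\le\varepsilon$;
- (b) $|T-T(x)+2\varepsilon\operatorname{sgn}\theta_*|\le\varepsilon$;
- (c) $T=T(x)$ and $|R-E_{Q'}R|\le\varepsilon$.

Let $\mathcal E=\mathcal E_0\cap\{2\eta-J\le\Lambda\le2e^{3J}\}$.

The partners are usable, so $|E_{Q'}R-E_hR|\le1/J$. Using (2.5), on $\mathcal E$ we have
$$\theta\cdot(V(X)-V(x))\le-\varepsilon|\theta_*|,\qquad Z(X)-Z(x)\le7\varepsilon+e^{-J}+1/J\le8\varepsilon .$$
At any point of $\Omega$,
$$\sum_{i\text{ light}}(\lambda S_i-b_i)=\sum_{i\text{ light, irregular}}(\lambda S_i-b_i)+G-\theta\cdot V.$$
The matching, (2.4) and $G(X)\ge\Lambda$ therefore give
$$\lambda\big(S(X)-S(x)\big)\ge2\eta-5J/4+\varepsilon|\theta_*|.$$
The right side is positive if $\eta=J$ or $|\theta_*|=B$. Otherwise $\lambda=\lambda_0$ and the right side exceeds $-2J$. In every case $S(X)\ge S(x)$.

*Step 7: the probability of $\mathcal E$.* We claim that
$$Q'(\mathcal E_0)\ge c/(1+\sigma),\tag{2.6}$$
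uniformly over the choices above. It suffices to check this along an arbitrary sequence of choices. In (a) it follows from the central limit theorem, because $R$ has bounded variance and summands bounded by $\delta\to0$.

For (b) and (c), let $f$ be any function with $|f|\le1$. Its standard deviations under two laws differ by at most twice the $L^2$ distance between the square roots of their mass functions. For $Q_i$ and $h_iQ_i^0$, the squares of these distances have sum $O(J^6)$. At most $2e^{3J}$ indices lie outside $I'$, and $\sum_iE_hR_i^2\le C$. By Minkowski's inequality, passing from $(Z_i,Q)$ to $(T_i,Q')$ changes $\sigma$, and $\sqrt\Psi$ on bounded sets, by at most $e^{2J}$. Since also $E_{Q'}T-T(x)=o(\sigma)$, Lemma 2.1 gives (2.6).

Next split $I'$ into two parts. In (b) and (c), do this so that each part carries at least a third of the variance of $T$. Let $\Lambda'$ and $\eta'$ be the sums of $\log h_i$ and $\eta_i$ over one part. Markov's inequality gives
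$$Q'(\Lambda'<2\eta'-J/3)\le e^{\eta'-J/6}\prod(1-\eta_i)\le e^{-J/6},$$
$$Q'(\Lambda'>e^{3J})\le e^{-e^{3J}}\prod E_{Q^0_i}h_i^2\le e^{-J}.$$
The second line uses $E_{Q_i^0}h_i^2\le1+8e^{2J}\eta_i$.

In (b) and (c), the Berry–Esseen inequality shows that the $T$-sum over the other part falls in any given unit interval with probability at most $C/\sigma$. By independence, and since $\sum_{I'}\eta_i\ge\eta-1/J$,
$$Q'(\mathcal E_0\setminus\mathcal E)\le Ce^{-J/6}/(1+\sigma).$$
This also holds in (a), where $\sigma$ is bounded. Hence $Q^0(\mathcal E)\ge e^{-2e^{3J}}Q'(\mathcal E)\ge e^{-o(B)}/(1+\sigma)$. Returning from $Q$ to $P$, we obtain
$$P(S\ge S(x))\ge e^{-\ell(x)-8\varepsilon B-o(B)}/(1+\sigma).$$

Finally, $\sigma^2\le n$, and
$$\sigma^2\le\sum_iE_Q\min(1,\ell_i^2)\le3\sum_iE_Q(\ell_i-1+e^{-\ell_i})=3E_Q\ell .$$
With (2.3) this gives $1+\sigma\le CBJ\sqrt{1+\ell(x)_+}$. Thus (2.2) holds. $\square$

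**Lemma 2.3.** *For $\varepsilon\in(0,1/2)$ there is $B_1$ such that the following holds for $B\ge B_1$. If $\mu$ is dominated, $U$ is a half-space and $\ell$ is a tilt with $\operatorname{osc}\ell\le B/2$, then for all $s\in\mathbb R$ and $L\ge1$,*
$$\mu(U\cap\{\ell\ge s\})\le e^{11\varepsilon B}\Big(\sqrt{\min(n,L)}\,P(U)+e^{-L}+e^{-s-B/64}\Big).$$

*Proof.* Build a tree of tilts with root $\ell$, using Lemma 2.2 to produce the children of a node. The weight $w$ of a node is the sum of the numbers $u$ along its path. Expand a node as long as $w<B/64$; its oscillation is then at most $B$.

Leaves have $B/64\le w\le B$, and $\sum_{\text{leaves}}e^{-\varepsilon w}\le1$. The depth is at most $B$. So there are at most $(B+1)e^{\varepsilon B}$ nodes.

Follow a point $x\in U\cap\{\ell\ge s\}$ down the tree. Either it reaches a leaf $\ell'$ with $\ell'(x)\ge s+B/64$, or (2.2) holds at some node $\ell'$. In the latter case $P(S\ge S(x))\le P(U)$ gives
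$$\ell'(x)>L-1\qquad\text{or}\qquad e^{-\ell'(x)}\le e^{9\varepsilon B}\sqrt{\min(n,L)}\,P(U).$$
Apply (2.1) at every node and sum. $\square$

From now on $n\ge2$. The next lemma removes the restriction on the oscillation.

**Lemma 2.4.** *Let $U$ be a half-space. Suppose that $U\subset\{\ell\ge0\}$ for an increasing additive $\ell$ with $E_Pe^\ell\le n^{31}P(U)$. Then, for every dominated $\mu$, every $\varepsilon>0$ and every $L\ge1$,*
$$\mu(U)\le C_\varepsilon n^\varepsilon\Big(\sqrt{\min(n,L)}\,P(U)+e^{-L}\Big).\tag{2.7}$$

*Proof.* Fix $\theta\in(0,1)$ and put $K=2000/\theta$ and $B=B_1(\theta/K)+K\log n$. Let $\nu$ be the product measure on $\Omega$ with $\nu(y\le x)=e^{\theta\ell(x)}$. Put
$$w(y)=\nu(\{y\})P(x\ge y),\qquad P_y=P(\,\cdot\mid x\ge y),\qquad\mu_y=\frac{\mu(\,\cdot\cap\{x\ge y\})}{P(x\ge y)}.$$
Then $\mu_y$ is dominated with respect to $P_y$, and $\sum_yw(y)P_y=e^{\theta\ell}P$.

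Let $N_y$ be the set of $x\ge y$ with $\ell_i(x_i)\le\ell_i(y_i)+B/2$ for all $i$. For fixed $x$, the points $y\le x$ with $x\notin N_y$ carry at most a fraction $ne^{-\theta B/2}\le1/2$ of $\nu(y\le x)$. Since $\ell\ge0$ on $U$,
$$\mu(U)\le2\sum_yw(y)\,\mu_y(U\cap N_y).$$
Apply Lemma 2.3 under $P_y$ to the normalization of $(1-\theta)\sum_i\min\{\ell_i,\ell_i(y_i)+B/2\}$. This gives
$$\mu_y(U\cap N_y)\le C_\theta n^{11\theta}\Big(\sqrt{\min(n,L)}\,P_y(U)+e^{-L}+n^{-31}E_{P_y}e^{(1-\theta)\ell}\Big).$$
By Hölder's inequality,
$$\sum_yw(y)P_y(U)=E_P[e^{\theta\ell}\mathbb I_U]\le n^{31\theta}P(U),\qquad\sum_yw(y)\le n^{31\theta}.$$
Also $\sum_yw(y)E_{P_y}e^{(1-\theta)\ell}=E_Pe^\ell\le n^{31}P(U)$. Taking $42\theta\le\varepsilon$ proves (2.7). $\square$

A *geometric space* has $\Omega_i=\{0,\dots,k_i\}$ or $\Omega_i=\{0,1,\dots\}$, with $P_i(x_i\ge k)=e^{-k/n}$ for $k\in\Omega_i$. Its point masses satisfy
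$$e^{-k/n}/(2n)\le P_i(k)\le e^{-k/n}.$$
Fix $U=\{S\ge t\}$ and $D=6\log n+7$. Call $r$ a *ridge* of an interval of $\Omega_i$ if there are $\lambda\ge0$ and $k^-<r<k^+$ in that interval such that
$$\gamma(k)=\lambda S_i(k)-k/n$$
attains its minimum over $[k^-,k^+]$ at $r$, and $\gamma(k^\pm)\ge\gamma(r)+D$. Since $S_i$ is nondecreasing, this forces $r-k^-\ge Dn$.

**Lemma 2.5.** *Inequality (2.7) holds in a geometric space in which each $\Omega_i$ has at most $n^2$ points and no ridge.*

*Proof.* We may assume that $U\ne\emptyset$ and $P(U)<1/2$. By continuity, there is $\lambda>0$ such that $\ell=\lambda(S-t)$ and $Q=e^\ell P/E_Pe^\ell$ satisfy $Q(U)=1/2$. The absence of ridges gives
$$Q_i(k)\ge\frac{e^{-D}}{2n}\min\{Q_i(k^-),Q_i(k^+)\}\qquad(k^-\le k\le k^+).$$

Take two independent samples from $Q$ and change the first into the second, one coordinate at a time. For some $i$, the $i$th change enters $U$ with probability at least $1/(4n)$. With probability at least $1/(8n)$, it does so and both values of coordinate $i$ have $Q_i$-mass at least $1/(16n^3)$. Let $e_i$ be the $i$th unit vector. The last display now gives
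$$Q(x\notin U,\ x+e_i\in U)\ge e^{-D}/(256n^5).$$
For such $x$ we have $\ell(x)<0$, so $P(x+e_i)\ge P(x)/2\ge Q(x)E_Pe^\ell/2$. Therefore
$$E_Pe^\ell\le512e^7n^{11}P(U)\le n^{31}P(U),$$
and Lemma 2.4 applies. $\square$

**Lemma 2.6.** *Inequality (2.7) holds in every geometric space.*

*Proof.* Cut each $\Omega_i$ into intervals, a cut at $k$ separating $k$ from $k+1$. For each resulting cell $\mathcal C$, let $P_{\mathcal C}$ be the law of $\min(x,\max\mathcal C)$ given $x\ge\min\mathcal C$. After translation this is again a geometric space, and $\mu|_{\mathcal C}/P(x\ge\min\mathcal C)$ is dominated with respect to it. Moreover,
$$P^+:=\sum_{\mathcal C}P(x\ge\min\mathcal C)P_{\mathcal C}=\bigotimes_i\Big(P_i+\sum_{\text{cuts }k}P_i(x_i>k)\,\delta_k\Big).$$
If (2.7) holds in every cell, it therefore holds in the whole space with $P^+(U)$ and $e^{-L}P^+(\Omega)$ in place of $P(U)$ and $e^{-L}$.

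First cut with period $n^2$ and independent uniform offsets. Since $P_i(x_i>k)\le nP_i(k)$, the average of $P^+$ is at most $(1+1/n)^nP\le eP$. So we may assume $|\Omega_i|\le n^2$.

Now take the least ridge $r$ of $\Omega_i$, cut at $r-n$, and repeat on the interval above the cut. The resulting cells have no ridges. The *zones* $(r-n,r]$ are disjoint, and each has mass at least $P_i(x_i>r-n)/2$. Let $N$ count the coordinates lying in zones. Since $U$ is increasing,
$$P^+(U)\le E_P[\mathbb I_U3^N].\tag{2.8}$$

Take ridges $r_i,r_j$ in two different coordinates, with parameters $\lambda_i\ge\lambda_j$. Put
$$d=\min\{S_i(r_i)-S_i(k_i^-),\ S_j(k_j^+)-S_j(r_j)\}.$$
Let $k_i'$ be the least $k\ge k_i^-$ with $S_i(k)\ge S_i(r_i)-d$. Let $k_j'$ be the least $k\ge r_j$ with $S_j(k)\ge S_j(r_j)+d$. Replacing $(r_i,r_j)$ by $(k_i',k_j')$ does not decrease $S$. The definition of a ridge gives the following.

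- If $k_i'=k_i^-$, then $r_i-k_i'\ge n(\lambda_id+D)$ and $k_j'-r_j\le n\lambda_jd+1$.
- Otherwise $d=S_j(k_j^+)-S_j(r_j)$, so $r_i-k_i'\ge n\lambda_id-1$ and $k_j'-r_j\le n(\lambda_jd-D)$.

In both cases $k_i'+k_j'\le r_i+r_j-Dn+1$.

Each coordinate has at most $n$ zones, and the zone of $r$ has mass at most $e^{1-r/n}$. Given all the other coordinates, it follows that
$$P(U,\ x_i\text{ and }x_j\text{ in zones})\le\kappa P(U),\qquad\kappa=4e^3n^4e^{-D}=4e^{-4}n^{-2}.$$
This bound can be iterated over disjoint pairs. Using $3^N\le3\cdot9^{\lfloor N/2\rfloor}$ and summing over collections of disjoint pairs, we get from (2.8)
$$P^+(U)\le3(1+9\kappa)^{n^2/2}P(U)\le5P(U).$$
The same argument gives $P^+(\Omega)\le5$. Lemma 2.5 completes the proof. $\square$

The last lemma supplies the extremal examples. Put
$$c_n=(n-1)!\Big(\frac e{n-1}\Big)^{n-1},\qquad\text{so that}\quad\sqrt{2\pi(n-1)}\le c_n\le e\sqrt n.$$

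**Lemma 2.7.** *For $g\ge1$ and $\varepsilon\in(0,1)$ there is $r>0$ with the following property. For all $n\ge3$ and $s>0$ there are standard exponential variables, WOD with $g_U(n)=g$ and $g_L(n)=1$, such that*
$$\mathbb P\big(\min_iX_i>r,\ S_n=nr+s\big)\ge(g-\varepsilon)c_n\,e^{-nr-s}\frac{s^{n-1}}{(n-1)!}.$$

*Proof.* Put $\eta=\varepsilon/(3n^2)$ and $z=2e^{-r}$. Choose $r$ so large that $gz\le1/20$ and $gc_nz^{n-1}\le\eta/n$ for all $n\ge3$. Let $P$ be the product exponential law, and $P_0$ its restriction to $(\log2,\infty)^n$.

Let $\mu$ have density $(g-\varepsilon)c_ne^{-nr-s}$, with respect to $dx_1\cdots dx_{n-1}$, on the simplex $\{x_i>r,\ \sum_ix_i=nr+s\}$. Since $c_ne^{-w}w^{n-1}\le(n-1)!$ for $w\ge0$,
$$\mu(x>y)\le(g-\varepsilon)\exp\Big(-\sum_i\max(y_i,r)\Big).$$
The marginal densities of $\mu$ are at most $gc_ne^{-(n-1)r}e^{-x}$, and hence at most $1/n$ times those of $\eta P_0$. Let $\tau$ be the multiple of a product measure for which $\mu+\tau$ and $\eta P_0$ have the same marginals. Then $\tau\le(1-1/n)^{1-n}\eta P_0\le e\eta P_0$.

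Let $\rho$ be the law with exponential marginals in which a uniformly chosen pair is countermonotone and the other coordinates are independent. It is NOD. Define the probability
$$\pi=(1-\eta)\rho+\eta P+\Delta,\qquad\Delta=\mu+\tau-\eta P_0.$$
It has exponential marginals and satisfies $\pi\ge\mu$. It remains to check the orthant inequalities, for $y\ge0$.

Suppose that exactly $k$ coordinates of $y$ exceed $\log2$. If $k\le1$, then $\Delta(x>y)=0$. If $k\ge2$, put $b=\binom k2/\binom n2$, so that $b\ge\max(3^{k-n},2/n^2)$. Then
$$\frac{\pi(x>y)}{P(x>y)}\le1-b+3\eta+(g-\varepsilon)z^{n-k}.$$
This is at most $1$ for $k<n$, and at most $g$ for $k=n$.

For lower orthants, $\Delta(x\le y)=0$ unless $k=n$. In that case put $q_i=e^{-y_i}<1/2$. Since $\Delta$ has zero marginals, Bonferroni's inequality gives
$$\Delta(x\le y)\le2^{2-n}(gz^{n-2}+e\eta)\sum_{i<j}q_iq_j .$$
On the other hand,
$$P(x\le y)-\rho(x\le y)\ge2^{2-n}\frac2{n^2}\sum_{i<j}q_iq_j .$$
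As $gz^{n-2}+e\eta\le2(1-\eta)/n^2$, we obtain $\pi(x\le y)\le P(x\le y)$. $\square$

## 3 Main Results and Proofs

We begin with the tail inequality and its extension to block sums.

**Theorem 3.1.** *For each $\varepsilon>0$ there is $C_\varepsilon$ such that, for all WUOD real random variables $X_1,\dots,X_n$ and all $t$,*
$$\mathbb P(S_n\ge t)\le C_\varepsilon\,g_U(n)\,n^\varepsilon\,\beta_n\big(\mathbb P(S_n^*\ge t)\big).\tag{3.1}$$
*More generally, let $I_1,\dots,I_m$ be disjoint nonempty blocks, with $n_j=|I_j|$ and $p_j=\mathbb P(\sum_{i\in I_j}X_i^*\ge t_j)$. Then*
$$\mathbb P\Big(\sum_{i\in I_j}X_i\ge t_j\text{ for all }j\Big)\le g_U(n)\prod_{j=1}^mC_\varepsilon n_j^\varepsilon\beta_{n_j}(p_j).\tag{3.2}$$

*Proof.* Let $\mu$ be any finite measure on $\mathbb R^n$ with $\mu(x>y)\le\prod_i\mathbb P(X_i>y_i)$ for all $y$. Put $p=\mathbb P(S_n^*\ge t)$. We show that
$$\mu\Big(\sum_ix_i\ge t\Big)\le C_\varepsilon n^\varepsilon\beta_n(p).\tag{3.3}$$
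This is immediate for $n=1$, so let $n\ge2$.

For $v>0$ define $q_i(v)=\sup\{x:\mathbb P(X_i\ge x)\ge e^{-v}\}$. If the $E_i$ are independent standard exponential variables, then $(q_i(E_i))_i$ has the law of $X^*$.

Put $f_i(k)=q_i((k+1)/n)$, and let $K_i(x)$ be the least $k\ge0$ with $x_i\le f_i(k)$. Since $\mathbb P(X_i>f_i(k-1))\le e^{-k/n}$ for $k\ge1$, the image of $\mu$ under $(K_i)_i$ is dominated in the infinite geometric space. The event $\sum_ix_i\ge t$ is mapped into $U=\{\sum_if_i(k_i)\ge t\}$. Realizing the geometric variables as $\lfloor nE_i\rfloor$, we obtain
$$P(U)\le\mathbb P\Big(\sum_iq_i(E_i+1/n)\ge t\Big)\le ep.$$
Lemma 2.6 with $L=\log(e/p)$ now gives (3.3). If $p=0$, let $L\to\infty$ instead.

Applying (3.3) to the law of $X$ divided by $g_U(n)$ proves (3.1).

For (3.2), fix thresholds $y_i$ outside $I_1$ and restrict the law of $X$ to the event that they are all exceeded. After division by $g_U(n)\prod_{i\notin I_1}\mathbb P(X_i>y_i)$, its projection on $I_1$ satisfies the hypothesis of (3.3). So the orthant bound for the coordinates outside $I_1$ persists on the event $\sum_{I_1}X_i\ge t_1$, with the extra factor $C_\varepsilon n_1^\varepsilon\beta_{n_1}(p_1)$. Repeat for $I_2,\dots,I_m$. $\square$

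The function $\beta_n$ cannot be replaced by one of smaller order.

**Theorem 3.2.** *There is an absolute constant $c>0$ such that, for every $n\ge1$ and $p\in(0,1)$, there are NOD variables $X_1,\dots,X_n$ and a level $t$ with*
$$\mathbb P(S_n^*\ge t)=p,\qquad\mathbb P(S_n\ge t)\ge c\,\beta_n(p).$$
*Consequently, the supremum of $\mathbb P(S_n\ge t)/\mathbb P(S_n^*\ge t)$, over all NOD vectors and all levels with positive denominator, is $n^{1/2+o(1)}$.*

*Proof.* Take $r$ from Lemma 2.7 with $g=1$ and $\varepsilon=1/2$. Put
$$m=\min\{n,\ \lfloor\log(1/p)/(r+2)\rfloor\}.$$
If $m<3$, then $\beta_n(p)/p$ is bounded by an absolute constant, and an independent example suffices.

Otherwise let $\Gamma_m$ be a sum of $m$ independent standard exponential variables. Since $p\le e^{-m(r+2)}$, there is $s\ge2m$ with $p=e^{-mr}\mathbb P(\Gamma_m\ge s)$. For this $s$,
$$p\le2e^{-mr-s}\frac{s^{m-1}}{(m-1)!}.$$
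Take the $m$ variables of Lemma 2.7. Apply to each the nondecreasing map that equals $\min(x-r,s)$ for $x>r$ and $-ms$ otherwise, and append $n-m$ zeros. The resulting vector is NOD.

Its sum reaches $s$ exactly when all the original variables exceed $r$ and their sum reaches $mr+s$. This event has probability $p$ under independence, and probability at least $c_mp/4$ for our vector. This proves the first assertion. The second follows from it and (3.1). $\square$

Under an increasing hazard rate the factor $n^\varepsilon$ disappears from the bound in $n$, and the constant can be determined.

**Theorem 3.3.** *Let $n\ge2$, and let $X_1,\dots,X_n$ be WUOD lifetimes with increasing hazard rates, that is, with log-concave survival functions. Then*
$$\mathbb P(S_n\ge t)\le c_n\,g_U(n)\,\mathbb P(S_n^*\ge t)\quad\text{for all }t.$$
*For each $n\ge3$ and each value $g_U(n)\ge1$, the constant $c_n$ is best possible, even among WOD vectors with standard exponential marginals.*

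*Proof.* The quantity $(\sum_ix_i-a)_+^{n-1}/(n-1)!$ is the measure $dy_1\cdots dy_{n-1}$ of the set $\{y<x:\sum_iy_i=a\}$. Integrating (1.2) over the hyperplane $\sum_iy_i=a$ gives
$$\mathbb E(S_n-a)_+^{n-1}\le g_U(n)\,\mathbb E(S_n^*-a)_+^{n-1}.$$
Convolution preserves log-concavity of survival functions (Barlow and Proschan, 1975). For a variable $Y$ with log-concave tail, Theorem 1.2 of Pinelis (2014) states that
$$\inf_{a<t}\frac{\mathbb E(Y-a)_+^{n-1}}{(t-a)^{n-1}}\le c_n\mathbb P(Y\ge t).$$
Markov's inequality now gives the bound.

For exponential marginals, $\mathbb P(S_n^*\ge t)\sim e^{-t}t^{n-1}/(n-1)!$ as $t\to\infty$. Letting $s\to\infty$ and then $\varepsilon\to0$ in Lemma 2.7 proves optimality. $\square$

We finally return to the hazard estimators (1.1). The functions $\varphi$ and $\psi$ may depend on $n$.

**Theorem 3.4.** *Let the lifetimes be WOD, and put $g(n)=\max\{g_U(n),g_L(n)\}$. For every interval $(z_1,z_2)$ with $z_2\ge0$ and every $\varepsilon>0$,*
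$$\mathbb P\big(\widehat H_n\notin(z_1,z_2)\big)\le2C_\varepsilon\,g(n)\,n^\varepsilon\,\beta_n\Big(\mathbb P\big(\widehat H_n^*\notin(z_1,z_2)\big)\Big).$$
*In particular, let $H_0\ge0$ and $r_n>0$. Suppose that $g(n)=O(n^\delta)$ and $\mathbb P(|\widehat H_n^*-H_0|\ge r_n)=O(n^{-\gamma})$, with $\delta\ge0$ and $\gamma>1+\delta$. Then*
$$\sum_n\mathbb P(|\widehat H_n-H_0|\ge r_n)<\infty .$$

*Proof.* For $z\ge0$ the function $z\psi-\varphi$ is nondecreasing. Hence the variables $(z\psi-\varphi)(X_i)$ are WUOD with coefficient $g_U(n)$, and their negatives are WUOD with coefficient $g_L(n)$. The events $\{\widehat H_n\le z\}$ and $\{\widehat H_n\ge z\}$ say that the respective sums are nonnegative. For $z<0$ the first event is empty.

Apply (3.1) twice and use that $\beta_n$ is nondecreasing. For the last assertion take $\varepsilon<\gamma-1-\delta$. $\square$

## Conclusion

For arbitrary marginals, the worst-case tail of an NOD sum is $p\sqrt{\min\{n,\log(e/p)\}}$ up to a factor $n^{o(1)}$, where $p$ is the independent tail at the same level. Wide dependence multiplies the upper bound by the dominating coefficient, and the bound extends jointly to block sums. We have not shown that the factor $n^\varepsilon$ can be removed for general marginals. The constant $C_\varepsilon$ is not explicit, because Lemma 2.2 is proved by compactness.

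## References

Barlow, R. E. and Proschan, F. 1975. *Statistical Theory of Reliability and Life Testing*, Holt, Rinehart and Winston, New York.

Boutsikas, M. V. and Vaggelatou, E. 2002. On the distance between convex-ordered random variables, with applications, *Advances in Applied Probability* **34**: 349–374.

Cui, Z. and Wang, Y. 2021. Precise large deviations of sums of widely dependent random variables and its applications, arXiv:2106.06188.

Dolgopyat, D. 2016. A local limit theorem for sums of independent random vectors, *Electronic Journal of Probability* **21**.

Gao, Q., Konstantinides, D. G., Passalidis, C. D., Wang, Y. and Xu, H. 2026. Asymptotics of randomly weighted sums without moment conditions of random weights, arXiv:2602.23112.

Li, Y., Zhou, Y. and Liu, C. 2018. On the convergence rates of kernel estimator and hazard estimator for widely dependent samples, *Journal of Inequalities and Applications*, doi:10.1186/s13660-018-1659-1.

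Pinelis, I. 2014. On the Bennett–Hoeffding inequality, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **50**: 15–27. Theorem numbering as in arXiv:0902.4058.

Shao, Q.-M. 2000. A comparison theorem on moment inequalities between negatively associated and independent random variables, *Journal of Theoretical Probability* **13**: 343–356.

Shen, A. 2013. Bernstein-type inequality for widely dependent sequence and its application to nonparametric regression models, *Abstract and Applied Analysis* **2013**.

Wang, K., Wang, Y. and Gao, Q. 2013. Uniform asymptotics for the finite-time ruin probability of a dependent risk model with a constant interest rate, *Methodology and Computing in Applied Probability* **15**: 109–124.

Zeblah, A. and Benaissa, S. New tail probability inequalities for widely orthant dependent random variables sequence, application to hazard estimator.
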